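# Deterministic Methods Need Nearly Linearly Many Rounds of Proximal and Generalized Jacobian Evaluations on Black-Box SLOPE-Type Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Semismooth Newton and splitting methods for the OSCAR and SLOPE models use the regularizer only through its proximal mapping and a generalized Jacobian. We determine, up to a logarithmic factor, what this information guarantees to a deterministic method. We consider least squares with two groups of $d$ coefficients, each penalized by an unknown finite maximum of sorted $\ell_1$-norms. A method may make $N\le e^{cd}$ evaluations in parallel rounds and do unlimited computation between rounds. We prove that a deterministic method needs $\Omega(d\log(1/\varepsilon)/\log(dN))$ rounds to reach an accuracy $\varepsilon\le d^{-8}$, whereas $O(d\log(1/\varepsilon))$ sequential evaluations suffice. The same lower bound holds for the LASSO accessed through exact solutions on two blocks of features. It also holds for Lipschitz convex minimization with a first-order oracle, where it answers the deterministic, high-accuracy case of a question of Nemirovski (1994). In the first-order setting we further show that the subgradient method is optimal among deterministic parallel methods for a nearly linear number of rounds, which separates them from randomized methods. For randomized methods with proximal evaluations we prove a lower bound of order $\sqrt{d/\log(dN)}$ at accuracy $d^{-7}/4$.

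**Keywords:** SLOPE, OSCAR, Proximal Mapping, Generalized Jacobian, Oracle Complexity, Parallel Convex Optimization

# 1. Introduction

Sorted $\ell_1$ penalties select and group features in high-dimensional regression. The SLOPE model of Bogdan et al. (2015) is

$$
\min_{x\in\mathbb R^n}\ \frac12\|Ax-b\|^2+\kappa_\lambda(x),\qquad \kappa_\lambda(x):=\sum_i\lambda_i|x|^\downarrow_i,
$$

where $\lambda_1\ge\dots\ge\lambda_n\ge0$ and $|x|^\downarrow$ lists the absolute entries of $x$ in non-increasing order. Weights in arithmetic progression give the OSCAR model of Bondell and Reich (2008).

Luo, Sun, Toh and Xiu (2018) solve these models by a semismooth Newton-based augmented Lagrangian method (Newt-ALM). In their experiments it is far faster than the accelerated proximal gradient method (APG) and the alternating direction method of multipliers (ADMM). All three evaluate the proximal mapping of the penalty, and Newt-ALM also evaluates a generalized Jacobian. Its convergence theory rests on the polyhedrality of the penalty, and the rates involve an error bound modulus that depends on the instance.

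We ask what these evaluations can guarantee in terms of dimension and accuracy alone. A Jacobian amounts to a batch of nearby evaluations, and a line search is another batch. We therefore allow large batches and count the rounds.

For first-order oracles, this way of counting goes back to Nemirovski (1994). With $K$ evaluations per round, he proved a lower bound of order $(n/\log(Kn))^{1/3}\log(1/\varepsilon)$ for Lipschitz convex minimization over the cube. He suggested that the true dependence on $n$ is nearly linear, so that parallelism would barely improve on cutting plane methods. Related bounds are due to Balkanski and Singer (2018) and Diakonikolas and Guzmán (2020). The longest lower bound known to us, for deterministic or randomized methods, is that of Bubeck et al. (2019), which reaches $\widetilde\Omega(\sqrt n)$ rounds. Chakrabarty et al. (2023) review this literature.

Proximal evaluations are not local, and less is known about them. Woodworth and Srebro (2016) treat sequential methods. The parallel bounds of Woodworth et al. (2018) need a dimension at least cubic in the number of rounds.

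In this paper we study the model

$$
\min_{x^1,x^2\in\mathbb R^d}\ F(x):=\frac12\|x^1+x^2-b\|^2+\kappa_1(x^1)+\kappa_2(x^2). \tag{1}
$$

The design $[I\ \ I]$ and the response $b$ are fixed and known. Each $\kappa_a$ is an unknown finite maximum of sorted $\ell_1$-norms, close to one fixed OSCAR norm. As for SLOPE, the objective is piecewise linear-quadratic and the proximal mappings are piecewise affine.

Our main result concerns a deterministic method that makes $N\le e^{cd}$ evaluations of proximal mappings and generalized Jacobians in $T$ rounds. On some instance its error is at least

$$
\tfrac14\,d^{-7}\exp\big(-C\,T\log(dN)/d\big),
$$

where $c$ and $C$ are absolute constants. The proximal parameters are unrestricted, and so is the computation between rounds. Thus, in the worst case, Jacobians and parallelism together gain at most a factor $O(\log(dN))$ over the center of gravity method at high accuracy. The same bound follows for deterministic first-order methods, which raises the known exponent of the dimension from $1/2$ to the optimal value $1$. These are oracle bounds. They do not bound the cost of SLOPE when both $A$ and $\lambda$ are given explicitly.

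In the proof, the weights of a sorted $\ell_1$-norm follow a random walk. Each query is answered after clipping the current dual ball between an inner and an outer polytope that record all earlier replies. Three ingredients come from earlier work: hidden random directions (Nemirovski, 1994), their alternation between two functions (Arjevani and Shamir, 2015; Woodworth and Srebro, 2016), and a Euclidean term that conceals them, as the wall function of Bubeck et al. (2019) does. The use of determinism is akin to that in the lower bounds for volume computation of Elekes (1986) and Bárány and Füredi (1987).

Section 2 describes the penalties and shows how a generalized Jacobian can be fixed without fixing the penalty. Section 3 proves the main theorem. Section 4 treats the LASSO, first-order oracles and randomized methods. Section 5 discusses the scope of the results, and Appendix A contains the estimates for the random walk.

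## 2. The proximal mapping and generalized Jacobian of a maximum of sorted $\ell_1$-norms

Throughout, $d\ge2$, $\|\cdot\|$ is the Euclidean norm and $\mathbb B$ is its unit ball. Let $G$ be the group of $d\times d$ signed permutation matrices. A set is *invariant* if every $\pi\in G$ maps it onto itself. The support function of a compact convex set $D$ is denoted by $s_D$, and

$$
g\in\partial s_D(x)\iff g\in D\ \text{ and }\ \langle g,x\rangle=s_D(x). \tag{2}
$$

Let $\mathcal S:=\{x:x_1\ge\dots\ge x_d\ge0\}$. For $\lambda\in\mathcal S$ put $C_\lambda:=\mathrm{conv}(G\lambda)$. The rearrangement inequality gives $\kappa_\lambda=s_{C_\lambda}$. Fix

$$
o:=\frac{(d,d-1,\dots,1)}{\|(d,d-1,\dots,1)\|},\qquad b:=3o,\qquad \rho:=1/d .
$$

Then $\kappa_o$ is an OSCAR norm. The last entry of $o$ and the gaps between its entries are at least $d^{-3/2}$, so

$$
o+d^{-2}\mathbb B\subseteq\mathcal S. \tag{3}
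$$

Let $\mathcal K_d$ be the class of functions $\kappa=\max_{\lambda\in\Lambda}\kappa_\lambda$, with $\Lambda\subseteq\mathcal S$ finite, such that $\kappa_o\le\kappa\le\kappa_o+2\rho\|\cdot\|$. Equivalently, $\kappa=s_D$ for an invariant polytope $D$ with

$$
C_o\subseteq D\subseteq C_o+2\rho\mathbb B .
$$

Two sets have the same *germ* at $g$ if they coincide in a neighborhood of $g$. By the Moreau identity,

$$
\mathrm{Prox}_{\sigma s_D}(y)=y-\sigma\,\mathrm{Proj}_D(y/\sigma).
$$

The projection is continuous, and a locally nearest point of a convex set is globally nearest. Hence the germ of $D$ at $g=\mathrm{Proj}_D(y/\sigma)$ determines the germ of the proximal mapping at $y$. In particular it determines all directional derivatives, the B-subdifferential and Clarke's generalized Jacobian.

**Lemma 1** *Let $\mathcal I\subseteq D\subseteq\mathcal O$ be invariant compact convex sets, with $\mathcal I$ and $\mathcal O$ polytopes. Let $g\in\partial s_D(x)$, and let $Q$ be a cube centered at the origin. Define*

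$$
\begin{aligned}
\mathcal O^+&:=\{g'\in\mathcal O:\ \langle\pi x,g'\rangle\le\langle x,g\rangle\ \ \forall\pi\in G\},\\
\mathcal I^+&:=\mathrm{conv}\big(\mathcal I\cup G(\mathcal O^+\cap(g+Q))\big).
\end{aligned} \tag{4}
$$

*These are invariant polytopes, and $\mathcal I\subseteq\mathcal I^+\subseteq\mathcal O^+\subseteq\mathcal O$. Every compact convex $D'$ with $\mathcal I^+\subseteq D'\subseteq\mathcal O^+$ satisfies $g\in\partial s_{D'}(x)$ and has the same germ as $\mathcal O^+$ at $g$.*

**Proof.** By (2) and invariance, $D\subseteq\mathcal O^+$. Thus $\mathcal I\subseteq\mathcal O^+$ and $g\in\mathcal O^+$, which gives the inclusions and $g\in\mathcal I^+$. For $D'$ as stated, we have $g\in D'$ and $s_{D'}(x)\le\langle x,g\rangle$, so (2) applies. Finally, $D'\cap(g+Q)=\mathcal O^+\cap(g+Q)$. ∎

## 3. A lower bound for deterministic methods

### 3.1 The algorithmic framework

Consider (1) with $\kappa_a=s_{D_a}\in\mathcal K_d$. A *query* consists of a block $a\in\{1,2\}$ and a closed proper strongly convex function $\varphi:\mathbb R^d\to(-\infty,+\infty]$. A *valid reply* consists of

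$$
x=\arg\min\{\kappa_a+\varphi\},\qquad\text{a vector } g\in\partial\kappa_a(x)\cap(-\partial\varphi(x)),\qquad\text{the germ of }D_a\text{ at }g .
$$

It also reveals $\kappa_a(x)=\langle g,x\rangle$. Two cases matter most.

- A *proximal query* has $\varphi=\|\cdot-y\|^2/(2\sigma)$. Its reply is unique and gives $\mathrm{Prox}_{\sigma\kappa_a}(y)$ with its generalized Jacobians.
- A *value query* takes $\varphi$ to be the indicator function of a point. Its reply gives the value and some subgradient there.

Proximal mappings in other metrics and exact minimization of $F$ over one block are also queries.

A deterministic *$(T,N)$-method* makes at most $N\ge1$ queries in total, in $T$ rounds, and then returns a point $\bar x=(\bar x^1,\bar x^2)$. The queries of a round are arbitrary functions of the replies from earlier rounds, and $\bar x$ is an arbitrary function of all replies. We extend these functions arbitrarily to inconsistent replies, keeping the limits $T$ and $N$.

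An iteration of APG or ADMM takes one round. An iteration of Newt-ALM, inner or outer, takes $O(1)$ rounds when its trial step sizes are evaluated together.

### 3.2 Complexity theory

Put $L:=\log(dN)$.

**Theorem 2 (Lower bound)** *Suppose that $d\ge2\cdot10^4L$. For every deterministic $(T,N)$-method there are $\kappa_1,\kappa_2\in\mathcal K_d$ and valid replies for which*

$$
F(\bar x)-\min F\ \ge\ \frac14\,d^{-7}\exp\Big(-\frac{10^4\,TL}{d}\Big). \tag{5}
$$

*In particular, guaranteeing an accuracy $\varepsilon\le d^{-8}$ requires $T=\Omega\big(d\log(1/\varepsilon)/\log(dN)\big)$.*

The last assertion follows from (5), because $4d^7\le d^{15/2}\le\varepsilon^{-15/16}$. It is sharp up to the factor $\log(dN)$, by the following classical argument.

**Proposition 3 (Upper bound)** *For $\varepsilon\in(0,1)$, a deterministic method reaches accuracy $\varepsilon$ for all $\kappa_1,\kappa_2\in\mathcal K_d$ with $O(d\log(d/\varepsilon))$ proximal queries.*

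**Proof.** Since $F(0)=9/2$ and $\kappa_o\ge\|\cdot\|/d$, all minimizers have norm at most $5d$. Each $\kappa_a$ is $2$-Lipschitz. Replacing both by their Moreau envelopes with $\sigma=\varepsilon/8$ therefore changes $F$ by at most $\varepsilon/2$. Two proximal queries give the value and gradient of the new objective, which varies by $O(d^2)$ on the ball of radius $5d$. In dimension $n$, the center of gravity method reaches a fraction $\varepsilon'$ of this variation with $O(n\log(1/\varepsilon'))$ such evaluations (Nemirovski and Yudin, 1983). ∎

### 3.3 A random walk of the weights

Set

$$
H:=\frac{d}{10^4L}\ge2,\qquad\theta:=e^{-1/H},\qquad\delta_l:=d^{-3}\theta^{(l-1)/2},\qquad\Delta_j:=\delta_{j+1}^2=d^{-6}\theta^j .
$$

A *random unit vector* of a subspace of dimension $p$ will mean $p^{-1/2}\sum_i\pm e_i$, where $(e_i)$ is an orthonormal basis chosen by a fixed rule and the signs are fresh, independent and uniform. For such a vector $v$ and every fixed $y$,

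$$
\mathbb E\exp\langle v,y\rangle\le\exp\big(\|y\|^2/(2p)\big). \tag{6}
$$

We define $v_1,v_2,\dots$ recursively, together with the sums

$$
u_j:=\sum_{l\le j}\delta_lv_l,\qquad w_j:=\sum_{l\le j}(-1)^l\delta_lv_l .
$$

Let $v_l$ be a random unit vector of the subspace orthogonal to $o$, $u_{l-1}$, $w_{l-1}$ and all $v_i$ with $0<l-i\le\lfloor d/2\rfloor$. This subspace has dimension at least $d/3$. Let $\mathcal F_j$ be the $\sigma$-field generated by $v_1,\dots,v_j$. It is finite, so no question of measurability arises. Put

$$
z_j:=(1+\rho)o+\rho w_j,\qquad x^a_j:=\tfrac12(b-z_j)+(-1)^{a+1}u_j ,
$$

and denote the limits as $j\to\infty$ by $z_*$ and $x^a_*$. Then

$$
x^1_*+x^2_*+z_*=b. \tag{7}
$$

Odd indices are assigned to block $1$ and even indices to block $2$. For $j\ge0$ and $a\equiv j\pmod 2$, define the weights

$$
\lambda^{(j)}:=z_j-\rho\Big(1-\frac{\Delta_j}{10}\Big)\frac{x^a_j}{\|x^a_j\|}.
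$$

The next lemma is proved in Appendix A.

**Lemma 4** *Let $j\ge0$ and $a\equiv j\pmod2$.*

*(i) The vectors $\lambda^{(j)}$, $z_*$ and $x^a_*$ lie in $\mathcal S$. Moreover, $\|\lambda^{(j)}-o\|\le\rho/2$, $\|x_*^a\|\le1.1$ and $\langle x^a_*,z_*-o\rangle\ge\rho/2$.*

*(ii) Let $c$ be an $\mathcal F_j$-measurable unit vector. Conditionally on $\mathcal F_j$, with probability at least $1-4(dN)^{-2}$,*

$$
|\langle z_*-\lambda^{(j)},c\rangle|\le\rho, \tag{8}
$$

$$
\langle x^a_*,\lambda^{(j)}\rangle+\rho|\langle x^a_*,c\rangle|\le\langle x^a_*,z_*\rangle-\rho\Delta_j/3. \tag{9}
$$

Inequalities (8) and (9) contradict each other at $c=x_*^a/\|x_*^a\|$. The point of the lemma is that both hold, with high probability, in any direction chosen before the rest of the walk is drawn.

### 3.4 The resisting oracle

Append to the method a round $T+1$ with value queries at $\bar x^1$ and $\bar x^2$. There are then at most $N+2$ queries. Put

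$$
\omega:=\rho\Delta_{T+1}/12,\qquad r:=\frac{\omega}{2(N+2)},
$$

and let $Q\subseteq r\mathbb B$ be a cube centered at the origin. All choices below are made by fixed rules that use only the data of the block concerned.

---

**Algorithm 1:** A resisting oracle for problem (1)

Set $\mathcal I_a=C_o$ and $\mathcal O_a=[-2,2]^d$ for $a=1,2$. In round $t=1,\dots,T+1$, treat the queries $(a,\varphi)$ one at a time as follows.

**Step 1.** (Clipping) Take the index $j\in\{t-1,t\}$ with $j\equiv a\pmod2$, and set
$$\mathcal B:=C_{\lambda^{(j)}}+\rho\mathbb B,\qquad D:=\mathrm{conv}\big(\mathcal I_a\cup(\mathcal O_a\cap\mathcal B)\big).$$

**Step 2.** Compute $x=\arg\min\{s_D+\varphi\}$ and choose $g\in\partial s_D(x)\cap(-\partial\varphi(x))$.

**Step 3.** Update $(\mathcal I_a,\mathcal O_a)$ by (4). Return $x$, $g$ and the germ of the new $\mathcal O_a$ at $g$.

---

**Proof of Theorem 2.** Let $\kappa_a$ be the support function of the final $\mathcal I_a$.

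*Validity.* In Step 1 we have $\mathcal I_a\subseteq D\subseteq\mathcal O_a$, so Lemma 1 applies. The inner polytopes increase and the outer ones decrease. Hence all replies are valid for every dual ball between the final $\mathcal I_a$ and $\mathcal O_a$, and in particular for $\kappa_a$. By Lemma 4(i), $\mathcal B\subseteq C_o+\frac32\rho\mathbb B$. The cubes add at most $(N+2)r\le\rho/2$ to this radius. Therefore $\kappa_a\in\mathcal K_d$.

*Test vectors.* By induction on $t$, the queries of round $t$ are $\mathcal F_{t-1}$-measurable, and everything computed for block $a$ in that round is $\mathcal F_j$-measurable, with $j$ as in Step 1. Indeed, $t-1\le j\le t$, the index of a block never decreases, and the blocks do not interact within a round.

Consider one query, with $\mathcal I_a$ and $\mathcal O_a$ taken before the update. Since $g\in D$, we can write

$$
g=(1-\mu)g_0+\mu(g_1+\rho e),\qquad\mu\in[0,1],\quad g_0\in\mathcal I_a,\quad g_1\in C_{\lambda^{(j)}},\quad\|e\|\le1. \tag{10}
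$$

Both $\mathcal O_a$ and $\mathcal B$ contain the origin in their interiors. The support function of their intersection is thus the infimal convolution of their support functions, and the infimum is attained (Rockafellar, 1970, Corollary 16.4.1). So $x=x'+x''$ with

$$
s_{\mathcal O_a}(x')+\kappa_{\lambda^{(j)}}(x'')+\rho\|x''\|=s_{\mathcal O_a\cap\mathcal B}(x)\le s_D(x)=\langle g,x\rangle. \tag{11}
$$

Normalize $|e|^\downarrow$ and $|x''|^\downarrow$ to unit length, using $o$ in place of a zero vector. These two *test vectors* are $\mathcal F_j$-measurable. By Lemma 4(ii), the expected number of test vectors that violate (8) or (9) during the whole run is at most $8(N+2)(dN)^{-2}<1$. Fix an outcome with no violation.

*Two invariants.* We claim that after $q$ queries, for both blocks,

$$
z_*\in\mathcal O_a,\qquad s_{\mathcal I_a}(x^a_*)\le\langle x^a_*,z_*\rangle-4\omega+2qr. \tag{12}
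$$

For $q=0$ this follows from $\|z_*\|\le2$ and Lemma 4(i). Assume (12), consider the next query, and let $\pi\in G$. Since $z_*\in\mathcal O_a\cap\mathcal S$, inequalities (8) and (11) give

$$
\langle\pi x,z_*\rangle\le s_{\mathcal O_a}(x')+\langle|x''|^\downarrow,z_*\rangle\le s_{\mathcal O_a}(x')+\kappa_{\lambda^{(j)}}(x'')+\rho\|x''\|\le\langle g,x\rangle .
$$

Hence $z_*$ survives the update of $\mathcal O_a$. Since $x^a_*\in\mathcal S$ and $\rho\Delta_j/3\ge4\omega$, inequality (9) gives

$$
\langle x^a_*,\pi(g_1+\rho e)\rangle\le\langle x^a_*,\lambda^{(j)}\rangle+\rho\langle x^a_*,|e|^\downarrow\rangle\le\langle x^a_*,z_*\rangle-4\omega .
$$

By (10), $\langle x^a_*,\pi g\rangle$ obeys the bound in (12). Adding a point of $Q$ to $g$ increases this quantity by at most $2r$. This proves the claim. At the end of the run,

$$
\kappa_a(x^a_*)\le\langle x^a_*,z_*\rangle-3\omega. \tag{13}
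$$

*The gap.* The reply to the final value query satisfies $\kappa_a(\bar x^a)=\langle g,\bar x^a\rangle$. As $z_*$ lies in the final $\mathcal O_a$, we get $\kappa_a(\bar x^a)\ge\langle z_*,\bar x^a\rangle$. Therefore

$$
F(\bar x)\ge\min_y\Big\{\frac12\|y-b\|^2+\langle z_*,y\rangle\Big\}=\langle z_*,b\rangle-\frac12\|z_*\|^2. \tag{14}
$$

On the other hand, (7) and (13) give

$$
F(x_*)\le\frac12\|z_*\|^2+\langle z_*,b-z_*\rangle-6\omega=\langle z_*,b\rangle-\frac12\|z_*\|^2-6\omega .
$$

Finally, $6\omega=\frac12d^{-7}\theta^{T+1}\ge\frac14d^{-7}e^{-T/H}$, which is (5). ∎

## 4. Consequences and complements

### 4.1 The LASSO with two blocks of features

The unknown part of the problem can be moved from the penalty to the design. Consider the LASSO (Tibshirani, 1996)

$$
\min_{\beta^1,\beta^2}\ \frac12\|A_1\beta^1+A_2\beta^2-b\|^2+\|\beta^1\|_1+\|\beta^2\|_1, \tag{15}
$$

where each $A_a$ has $d$ rows and rank $d$. This is (1) with

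$$
\kappa_a(x)=\min\{\|\beta\|_1:A_a\beta=x\},\qquad D_a=\{g:\|A_a^\top g\|_\infty\le1\}.
$$

A proximal query now solves a LASSO problem on one block exactly, for any response and any tuning parameter. It returns the fitted values and their generalized Jacobian.

**Corollary 5** *Suppose that $d\ge2\cdot10^4L$. For every deterministic $(T,N)$-method there are matrices $A_1,A_2$, with at most $d+N+2$ columns each, and valid replies such that the following holds. Every $\beta$ with $A_a\beta^a=\bar x^a$ for $a=1,2$ is suboptimal in (15) by at least the right-hand side of (5).*

**Proof.** Run Algorithm 1 with $G=\{I,-I\}$, so that $C_\lambda=[-\lambda,\lambda]$ and $s_{C_\lambda}=|\langle\lambda,\cdot\rangle|$. Start with $\mathcal I_a$ equal to the convex hull of $\pm o$ and the $\ell_1$-ball of radius $\rho$. Use $e$ and $x''$, normalized but not sorted, as test vectors.

Lemma 1 holds for this group, and the initial value of $s_{\mathcal I_a}(x_*^a)$ is still $\langle o,x_*^a\rangle$. The proof of (12) goes through, because (8) and (9) bound absolute values and $\langle x_*^a,\lambda^{(j)}\rangle\ge0$. At the end take

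$$
D_a:=\{g\in\mathcal O_a:\ |\langle x_*^a,g\rangle|\le\langle x_*^a,z_*\rangle-3\omega\}.
$$

This set lies between $\mathcal I_a$ and $\mathcal O_a$, so the replies are valid and (13) and (14) hold. It contains the origin in its interior and is defined by at most $d+N+2$ symmetric pairs of inequalities. Their normals, suitably scaled, are the columns of $A_a$. ∎

### 4.2 Parallel first-order methods

In this subsection a query is a point. Its reply is the value and a subgradient of an unknown convex function at that point.

**Corollary 6** *Let $n=2d$ and $d\ge2\cdot10^4L$. Suppose that a deterministic method with $N$ queries in $T$ rounds minimizes every $1$-Lipschitz convex function on the unit ball of $\mathbb R^n$ to accuracy $\varepsilon\le d^{-8}$, whichever subgradients are returned. If $N\le e^{cd}$ for a sufficiently small absolute constant $c$ and $d$ is sufficiently large, then*

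$$
T=\Omega\Big(\frac{n\log(1/\varepsilon)}{\log(nN)}\Big).
$$

**Proof.** The function $F$ is $10$-Lipschitz on the ball of radius $2$, which contains the point $x_*$ used above. So $f(x):=F(2x)/20$ is admissible. A first-order query to $f$ is answered by two value queries. Apply the proof of Theorem 2 with $2N$ in place of $N$, and use $80d^7\le\varepsilon^{-15/16}$. ∎

For local oracles a direct construction also gives the sharp dependence on moderate accuracies.

**Theorem 7** *Let $n\ge2$ and $h:=T+1$, and suppose that $n\ge200\,h\log(nN)$. For every deterministic method with $N$ queries in $T$ rounds there is a $1$-Lipschitz piecewise affine convex function $f$ on $\mathbb R^n$ such that*

$$
f(\bar x)-\min_{\|x\|\le1}f(x)\ge\frac1{4\sqrt h}.
$$

*This holds even if each reply is the germ of $f$ at the queried point.*

**Proof.** Treat $\bar x$ as a query in round $h$. For $j=1,\dots,h$, let $P_j$ be the projection onto the orthogonal complement of $v_1,\dots,v_{j-1}$, and let $v_j$ be a random unit vector of that complement. Put

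$$
\tau:=\frac1{4\sqrt h},\qquad\eta_j:=\Big(1-\frac j{2h}\Big)^{1/2},\qquad\delta:=\frac1{8h^{3/2}},\qquad x_*:=-\frac1{\sqrt h}\sum_{l\le h}v_l .
$$

For a query $y$ of round $j$, choose a unit vector $p$ in the range of $P_j$ with $P_jy=\|P_jy\|p$. It is determined before $v_j$ is drawn. Create the affine piece

$$
\ell(x):=\langle g,x\rangle-j\delta,\qquad g:=v_j-\langle v_j,p\rangle p+\eta_jp .
$$

Then $\|g\|\le\sqrt2$ and $\ell(y)=\eta_j\|P_jy\|-j\delta$. Answer round $j$ using the maximum of all pieces created up to and including that round, divided by $\sqrt2$. Let $f$ be the last of these functions.

We require, for each query $y$ of round $j$ and each query $y'$ of an earlier round, that

$$
|\langle p,x_*\rangle|\le\tau,\qquad|\langle v_j,y''\rangle|\le\tau\|y''\|,\quad\text{where }y'':=P_jy'-\langle p,y'\rangle p .
$$

All the subspaces have dimension at least $n/2$. By (6), applied successively, each requirement fails with conditional probability at most $2\exp(-\tau^2n/4)\le2(nN)^{-3}$. There are at most $8N^2$ requirements, so some outcome satisfies all of them.

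Fix such an outcome, and let $y'$ belong to round $i<j$. The Cauchy–Schwarz inequality gives

$$
\langle g,y'\rangle=\eta_j\langle p,y'\rangle+\langle v_j,y''\rangle\le(\eta_j^2+\tau^2)^{1/2}\|P_jy'\|\le\eta_i\|P_iy'\| .
$$

Since $j\delta>i\delta$, every later piece is strictly smaller at $y'$ than the piece created for $y'$. Thus all replies are valid for $f$.

Finally, $\sqrt2f(\bar x)\ge-h\delta=-1/(8\sqrt h)$, while every piece satisfies $\ell(x_*)\le-1/\sqrt h+2\tau=-1/(2\sqrt h)$. As $\|x_*\|=1$ and $3/(8\sqrt2)>1/4$, the result follows. ∎

The subgradient method has error $O(1/\sqrt T)$ with one query per round. It is therefore optimal among deterministic methods with polynomially many queries for $T$ up to order $n/\log n$.

Randomized methods reach accuracy $\varepsilon$ in $\widetilde O(n^{1/3}\varepsilon^{-2/3})$ rounds of polynomially many queries (Bubeck et al., 2019). At $\varepsilon=n^{-1/2}$ they need only $\widetilde O(n^{2/3})$ rounds, whereas deterministic methods need $\Omega(n/\log n)$.

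### 4.3 Randomized proximal methods

We return to problem (1).

**Theorem 8** *Let $h:=T+1$, and suppose that $d\ge2000\,h^2L$. Consider a randomized method that evaluates $\mathrm{Prox}_{\sigma\kappa_a}(y)$ for at most $N$ triples $(a,\sigma,y)$ in $T$ rounds. There are $\kappa_1,\kappa_2\in\mathcal K_d$ such that $F(\bar x)-\min F\ge d^{-7}/2$ with probability at least $1/2$.*

**Proof.** By averaging, it suffices to treat deterministic methods on one finitely supported random instance.

*The instance.* Let $v_l$, for $l\le h$, be a random unit vector orthogonal to $o,v_1,\dots,v_{l-1}$. Now let $P_j$ be the projection onto the orthogonal complement of $o,v_1,\dots,v_j$, and let $\mathcal F_j$ be generated by $v_1,\dots,v_j$. Put

$$
\tau:=\frac1{8h},\qquad\eta_j:=1-2j\tau,\qquad W_j:=\sum_{l\le j}(-1)^lv_l,\qquad z_0:=(1+\rho)o .
$$

Let $\mathcal N_i$ be a finite $\mathcal F_i$-measurable $\tau$-net of the ball of radius $\eta_i$ in the range of $P_i$. Let $D_a^j$ be the convex hull of the $G$-orbits of $o$ and of the vectors

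$$
z_0+d^{-4}(W_i+u), \tag{16}
$$

where $0\le i\le j$, $i\equiv a\pmod2$, $u\in\mathcal N_i$, and $|\langle u,v_l\rangle|\le\tau$ for $i<l\le j$. The vectors (16) lie in $\mathcal S$ by (3), and they are within $2\rho$ of $o$. Thus $\kappa_a:=s_{D_a^h}$ belongs to $\mathcal K_d$.

*A simulated run.* Append the two value queries at $\bar x$ as round $h$. Answer each query to block $a$ in round $t$ by a pair $(x,g)$ that is valid for $D_a^j$, with $j$ as in Algorithm 1. As before, the pair is $\mathcal F_j$-measurable.

Write $g$ as a convex combination of at most $d+1$ generators of $D_a^j$, and put $y:=|x|^\downarrow$. We require, for all $l>j$, that

- $|\langle u,v_l\rangle|\le\tau$ for each $u$ occurring in this combination;
- $|\langle v_l,y\rangle|\le\tau\|P_jy\|$.

There are at most $(N+2)(d+2)h$ requirements. By (6), each fails with conditional probability at most $2\exp(-\tau^2d/4)\le2(dN)^{-7}$. So all hold with probability at least $1/2$.

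On this event, $g\in D_a^h$. Moreover, for $i>j$ and $u\in\mathcal N_i\cup\{0\}$,

$$
\langle W_i-W_j+u,y\rangle\le\big((i-j)\tau+\eta_i\big)\|P_jy\|\le(\eta_j-\tau)\|P_jy\|\le\max_{u'\in\mathcal N_j}\langle u',y\rangle. \tag{17}
$$

The generators of $D_a^h$ with $i\le j$ belong to $D_a^j$, and those with $i>j$ are dominated at $y$ by (17). Hence $\kappa_a(x)\le s_{D_a^j}(x)=\langle g,x\rangle$, and the pair is valid for $\kappa_a$. Proximal values are unique, so the simulated run coincides with the true run.

*The gap.* Let $z_*:=z_0+d^{-4}W_h$. Inequality (17) with $i=h$ and $u=0$, whose outer inequality also holds when $j=h$, gives $\kappa_a(\bar x^a)\ge\langle z_*,\bar x^a\rangle$. Put $F_0:=\langle z_0,b\rangle-\frac12\|z_0\|^2$. As in (14),

$$
F(\bar x)\ge F_0-\tfrac12hd^{-8}.
$$

Take $x^a_*:=\frac12(b-z_0)+(-1)^{a+1}d^{-3}\sum_lv_l$, which lies in $\mathcal S$ by (3). The inner product $\langle W_i,\sum_lv_l\rangle$ is $-1$ for odd $i$ and $0$ for even $i$. Every $u$ admitted in $D_a^h$ has $|\langle u,\sum_lv_l\rangle|\le1/8$. The generator $o$ gives a value below $\langle z_0,x_*^a\rangle-\rho/2$. Therefore

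$$
\kappa_1(x_*^1)+\kappa_2(x_*^2)\le\langle z_0,b-z_0\rangle-\tfrac34d^{-7},
$$

and $F(x_*)\le F_0-\frac34d^{-7}$. Since $h\le d/2$, the result follows. ∎

**Remark 9** *Theorem 8 also applies, with $(d+1)N$ in place of $N$, when each reply includes the lexicographic element of the B-subdifferential. Let $e_1,\dots,e_d$ be the coordinate vectors. A piecewise affine map is affine on the simplex with vertices $y+\sum_{i\le k}t^ie_i$, $0\le k\le d$, for all small $t>0$, and that element is its Jacobian there. For a given query, one value of $t$ serves all of the finitely many instances in the proof.*

## 5. Discussions

For two groups penalized by black-box maxima of sorted $\ell_1$-norms, we have determined the deterministic round complexity at high accuracy. It is $d\log(1/\varepsilon)$ up to the factor $\log(dN)$, whether a method sees subgradients, proximal points or full generalized Jacobians. Polyhedrality and semismoothness give Newt-ALM its fast asymptotic convergence, but they cannot alone give a much smaller worst-case iteration count. Such a guarantee for SLOPE must use more, such as the explicit weights, assumptions on the data, or randomization.

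Three questions are not settled here. Our proof uses the independence of the two blocks within a round, and it does not treat one fully symmetric norm on all $2d$ coefficients. The factor $\log(dN)$ between Theorem 2 and Proposition 3 remains. For randomized methods we prove only the square-root bound of Theorem 8, and we give no matching algorithm.

## Appendix A.

This appendix contains the proof of Lemma 4. Fix $j$ and $a\equiv j\pmod2$, drop the superscript $a$, and write $\Delta:=\Delta_j$ and $\hat x:=x_j/\|x_j\|$. The hypothesis of Theorem 2 gives $d\ge10^4$ and $2\le H\le10^{-4}d$. Since $1/(1-e^{-t})\le1+1/t$ for $t>0$, we have, for every $j\ge0$,

$$
\sum_{l>j}\delta_l\le3H\delta_{j+1},\qquad\sum_{l>j}\delta_l^2\le\tfrac32H\Delta_j. \tag{18}
$$

**Proof of (i).** Let $S:=\sum_l\delta_l\le10^{-3}d^{-2}$. All $u_l$ and $w_l$ have norm at most $S$. Hence every $z_l/(1+\rho)$ is within $S$ of $o$, and every $x_l/(1-\rho/2)$ is within $3S$ of $o$. The same holds for the limits, and $\|\hat x-o\|\le6S$. Moreover,

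$$
\lambda^{(j)}-o=\rho\big(o-\hat x+w_j+\tfrac{\Delta}{10}\hat x\big)
$$

has norm at most $\rho d^{-2}$. Now (3) gives the three memberships, and the norm bounds follow. Finally,

$$
\langle x_*,z_*-o\rangle=\rho\langle x_*,o+w_\infty\rangle\ge\rho/2 .
$$

**Proof of (ii).** Write $x_l-x_{l-1}=p_l\delta_lv_l$, where $p_l:=(-1)^{a+1}-(-1)^l\rho/2$ satisfies $|p_l|\le2$. Define the future parts of the walk by

$$
\bar u:=\sum_{l>j}\delta_lv_l,\qquad\bar w:=\sum_{l>j}(-1)^l\delta_lv_l,\qquad\xi:=x_*-x_j=(-1)^{a+1}\bar u-\frac\rho2\bar w .
$$

*Deterministic estimates.* Let $k:=\lfloor d/2\rfloor$. Distinct vectors $v_i$ and $v_l$ are orthogonal unless $|l-i|>k$. By (18),

$$
E:=\sum_{i>j}\ \sum_{l>i+k}\delta_i\delta_l\le9H^2\theta^{d/4}\Delta=9H^2(dN)^{-2500}\Delta\le10^{-3}\Delta .
$$

Since $v_l\perp x_{l-1}$, for $l>j$ we have

$$
\langle v_l,x_j\rangle=-\sum_{j<i<l}p_i\delta_i\langle v_l,v_i\rangle .
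$$

It follows that

$$
|\langle x_j,\bar w\rangle|\le2E\le0.002\Delta. \tag{19}
$$

Next, $\sum_{l>j}(-1)^l\delta_l^2=(-1)^{j+1}\Delta/(1+\theta)$, and $a$ and $j$ have the same parity. Also $\|\bar w\|^2\le\frac32H\Delta+2E$ and $\rho H\le10^{-4}$. Therefore

$$
\langle\xi,\bar w\rangle\ge\frac{\Delta}{1+\theta}-2E-\frac\rho2\Big(\frac32H\Delta+2E\Big)\ge0.49\Delta. \tag{20}
$$

*Concentration.* Write $c=\alpha\hat x+\beta c'$, where $\alpha^2+\beta^2=1$ and $c'$ is an $\mathcal F_j$-measurable unit vector orthogonal to $\hat x$. Both $\langle\bar w,c'\rangle$ and $\langle\xi,c'\rangle$ have the form $\sum_{l>j}t_l\langle v_l,c'\rangle$, with deterministic coefficients $|t_l|\le2\delta_l$.

Apply (6) successively, using that each subspace has dimension at least $d/3$. By (18), each sum is sub-Gaussian conditionally on $\mathcal F_j$, with variance parameter at most $18H\Delta/d$. Hence

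$$
\langle\bar w,c'\rangle^2\le0.01\Delta,\qquad\langle\xi,c'\rangle^2\le0.01\Delta, \tag{21}
$$

except with conditional probability at most $4\exp(-d/(3600H))\le4(dN)^{-2}$.

*Conclusion.* Assume (21), and put

$$
\psi:=\frac{z_*-\lambda^{(j)}}{\rho}=\Big(1-\frac\Delta{10}\Big)\hat x+\bar w .
$$

By (19), $0\le\langle\psi,\hat x\rangle\le1-0.09\Delta$. Also $\langle\psi,c'\rangle=\langle\bar w,c'\rangle$. Thus

$$
\langle\psi,c\rangle^2\le(1-0.09\Delta)^2+0.01\Delta\le1,
$$

which is (8).

Let $R:=\langle x_*,\hat x\rangle\in[0.9,1.1]$. Since $\langle x_*,c'\rangle=\langle\xi,c'\rangle$,

$$
|\langle x_*,c\rangle|\le(R^2+0.01\Delta)^{1/2}\le R+0.01\Delta .
$$

By (19) and (20),

$$
\langle x_*,\psi\rangle=\Big(1-\frac\Delta{10}\Big)R+\langle x_j,\bar w\rangle+\langle\xi,\bar w\rangle\ge R+0.37\Delta .
$$

So $|\langle x_*,c\rangle|\le\langle x_*,\psi\rangle-\Delta/3$. Multiplying by $\rho$ gives (9). ∎
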